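# Nearly Exact P-values for High Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accuracy of tests for the coefficients of a high dimensional generalized linear model. The $U$-statistic test of Chen and Guo (2014) has the correct limiting size at a fixed level, under a factor model and an eigenvalue condition. We modify its statistic by a mean-preserving recursion. If linear forms of the score have bounded standardized moments of order $m>2$, the resulting randomized test has relative size error $O[n\{\log(e/\alpha)/n\}^{m/2}]$ at level $\alpha$, in every dimension and for every covariance matrix. Under the eight moments assumed by Chen and Guo, this error is $O(n^{-3})$ at a fixed level and vanishes when $\log(1/\alpha)=o(n^{3/4})$. Their power is retained up to an arbitrarily small loss. A lower bound shows that no test whose rejections are driven by the data can improve the order of this range of levels.

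**Key words**: Gene-Sets; Generalized Linear Model; Martingale; Moderate Deviation; Nuisance Parameter; $U$-statistics.

## 1. INTRODUCTION

Generalized linear models with more covariates than observations are common in genomic studies. A typical analysis tests thousands of gene-sets and then corrects for multiplicity. Each test is therefore run at a very small level $\alpha$, and what matters is the ratio of its true size to $\alpha$. A central limit theorem does not control this ratio.

Building on Goeman et al. (2011), Chen and Guo (2014) proposed a $U$-statistic test for such models and derived its asymptotic normality and power; see also Guo and Chen (2016). Chen et al. (2023) and Yang et al. (2022) allowed sparse high dimensional nuisance parameters. For related quadratic statistics, Wang and Xu (2022) removed the eigenvalue condition by randomization, and Chakraborty and Das (2026) obtained Gaussian approximations with error of order $n^{-1/8}$. These results concern absolute error.

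Relative error is the subject of Cramér-type theorems. For a self-normalized scalar sum with $m\in(2,3]$ moments, Jing et al. (2003) proved a relative error of order $n\{\log(e/\alpha)/n\}^{m/2}$. Further moments do not help, because skewness limits the normal approximation to $\log(1/\alpha)=o(n^{1/3})$. That range is also known for Hotelling's statistic (Liu and Shao, 2013; Jing et al., 2026). Fang and Koike (2023) treated quadratic forms in light-tailed variables. For a scalar mean with six moments, a regularized bootstrap reaches $o(n^{1/2})$ (Liu and Shao, 2014).

This paper obtains the error bound of Jing et al. (2003) for every $m>2$, every dimension and every covariance matrix, using a modified Chen–Guo statistic. No factor model or smoothness of the distribution is needed. The relative error vanishes for $\log(1/\alpha)=o(n^{1-2/m})$, and this exponent is optimal in a sense made precise in Section 3. As far as we know, the result is new for $m>3$ even in dimension one.

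The construction borrows two ideas. The first is to project each observation on a direction learned from its predecessors, as in Luedtke and van der Laan (2018), Liu et al. (2024) and Chatterjee and Ramdas (2025). The second is to replicate a Gaussian tail event by a martingale that is linear in each new observation. It underlies the game-theoretic central limit theorem of Shafer and Vovk (2001), and related betting schemes give confidence intervals for bounded means (Waudby-Smith and Ramdas, 2024; Voráček and Orabona, 2025).

Section 2 reviews the existing test, and Section 3 examines the limits of its accuracy. Section 4 presents the new test, and Section 5 treats nuisance parameters. Section 6 discusses what remains open. Proofs are in the Appendix.

## 2. MODELS AND EXISTING TEST

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and $E(Y|X)=g(X^T\beta)$. The dimension and the distribution may change with $n$. Consider
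$$H_0:\beta=\beta_0\quad\text{versus}\quad H_1:\beta\ne\beta_0 .$$
Given a working variance function $V$, let $\psi(X)=g'(X^T\beta_0)/V\{g(X^T\beta_0)\}$, and define
$$W_i=\{Y_i-g(X_i^T\beta_0)\}\psi(X_i)X_i,\qquad S_i=W_1+\dots+W_i,$$
$$\Delta=E(W),\qquad M=E(WW^T),\qquad \sigma^2=\mathrm{tr}(M^2),\qquad \Lambda=\frac{n\|\Delta\|^2}{\sqrt2\,\sigma}.$$
We assume $M\neq0$. Under $H_0$, $\Delta=0$ whether or not $V$ is correct. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_m$ for the $L^m$ norm, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Throughout,
$$x=\{\log(e/\alpha)\}^{1/2}.$$

Chen and Guo (2014) use the statistic
$$U_n=\frac1n\sum_{i\ne j}W_i^TW_j=\frac2n\sum_{i=2}^nW_i^TS_{i-1}.\tag{2.1}$$
They reject when $U_n>\sqrt2\,\hat\sigma z_\alpha$, where $\hat\sigma^2$ is the average of $(W_i^TW_j)^2$ over $i\neq j$. Their Theorem 3 states that $U_n/(\sqrt2\sigma)-\Lambda\to N(0,1)$. Their Corollary 2 gives the power $\Phi(-z_\alpha+\Lambda)\{1+o(1)\}$ at a fixed level. With $\Sigma_X=\mathrm{cov}(X)$, their conditions are the following, which we call (CG).

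- $X$ is a linear image of a standardized vector whose moments of order eight are bounded and factorize as under independence.
- $\mathrm{tr}(\Sigma_X^2)\to\infty$ and $\mathrm{tr}(\Sigma_X^4)=o\{\mathrm{tr}^2(\Sigma_X^2)\}$.
- Given $X$, the variance of $Y$ is bounded below and its eighth central moment is bounded above. Also, $\psi^2$ is bounded away from zero and infinity.
- $g(X^T\beta)-g(X^T\beta_0)$ is bounded and $n\Delta^T\Sigma_X\Delta=o\{\mathrm{tr}(\Sigma_X^2)\}$.

## 3. PROPERTIES OF CHEN AND GUO (2014)'S TEST

Our analysis of the global hypothesis uses one distributional assumption.

**Assumption 3.1.** There are constants $m>2$ and $\kappa$ such that $\|u^TW\|_m\le\kappa(u^TMu)^{1/2}$ for all $u\in\mathbb R^p$.

Under (CG), $c\Sigma_X\preceq M\preceq C\Sigma_X$ and $E(u^TW)^8\le C(u^T\Sigma_Xu)^4$. Hence Assumption 3.1 holds with $m=8$, and $\|M\|=o(\sigma)$. The assumption also holds, for every $m$, in Poisson regression with centered Gaussian covariates and bounded $\beta^T\Sigma_X\beta$ and $\beta_0^T\Sigma_X\beta_0$. That model violates (CG) unless $X^T\beta=0$.

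Conditions (CG) do not ensure accuracy at small levels.

**Proposition 1.** *For any positive sequence $\underline\alpha_n\to0$, there are null models satisfying (CG) and levels $\alpha_n\ge\underline\alpha_n$ at which the size of Chen and Guo's test, divided by $\alpha_n$, tends to infinity.*

To ask how far any test can go, we must exclude tests that fill up their size by tossing a coin. Consider the *scalar model*, in which $p=1$, $g(t)=t$, $\psi=1$, $\beta_0=0$, and $Y=XW$ for a random sign $X$ independent of $W$. We call tests $\varphi_n\in[0,1]$ *data driven* at levels $\alpha_n$ if, for some $c>0$ and all large $n$,
$$E\big[\varphi_n1\{|S_n|\ge cx\sqrt n\}\big]\ge c\,\alpha_n\qquad\text{when }W\sim N(0,1).\tag{3.1}$$
This asks only that a fixed share of the rejections occur where the sample mean has the order of its Gaussian critical value.

**Theorem 1.** *Suppose $m>2$, (3.1) holds, and $\log(1/\alpha_n)/n^{1-2/m}\to\infty$. Then there are scalar null models satisfying Assumption 3.1, with $\kappa$ depending only on $m$, under which $E(\varphi_n)/\alpha_n\to\infty$.*

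## 4. A NEW PROPOSAL

Fix a small $\theta\in(0,1/2)$, and let $k=\lceil\theta n\rceil$ and $N=n-k$. The last $k$ observations are held out to estimate scales by a median of means (Nemirovsky and Yudin, 1983). Form from them $\lfloor k/l\rfloor$ disjoint groups of size $l=\lceil\log n\rceil$. Let $\hat v^2(u)$ be the median of the group averages of $(u^TW_j)^2$. For $k<i\le N$, define
$$\xi_i=\frac{W_i^TS_{i-1}}{\hat v(S_{i-1})},\qquad w_i=\frac{\sqrt{2i}}n,\qquad a_i=\frac{w_i}{\sqrt{R_i}},\qquad\text{where }R_j=1-\frac{j^2}{n^2}.\tag{4.1}$$
If $\hat v(S_{i-1})=0$, let $\xi_i$ be an independent random sign. The sum $L_n=\sum_{k<i\le N}w_i\xi_i$ is a termwise standardized version of (2.1).

We do not refer $L_n$ to the normal table. Let $I(u)=\phi\{\Phi^{-1}(u)\}$, where $\phi=\Phi'$, and let $[\,\cdot\,]_0^1$ denote projection onto $[0,1]$. Run the recursion
$$F_k=\alpha,\qquad F_i=\big[F_{i-1}+a_i\xi_iI(F_{i-1})\big]_0^1\quad(k<i\le N),\tag{4.2}$$
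and reject $H_0$ with probability $F_N=F_N(\alpha)$.

To motivate (4.2), let $B_t$ be a Brownian motion. The conditional probability $F_t$ of $\{B_1>z_\alpha\}$ solves $dF_t=I(F_t)\,dB_t/\sqrt{1-t}$. Recursion (4.2) is the Euler scheme for this equation, with $t=(i/n)^2$ and increments $w_i\xi_i$. Each step is linear in $\xi_i$, so skewness and errors in the estimated scale do not move the mean away from $\alpha$. Only the projection does, and it acts rarely.

The function $I$ is concave and vanishes at $0$ and $1$. Hence $u\mapsto[u+hI(u)]_0^1$ is concave and maximal at $1$ if $h\ge0$, and convex and minimal at $0$ if $h\le0$. In both cases it is nondecreasing. Thus $F_N$ is continuous and nondecreasing in $\alpha$ and in each $\xi_i$. With an independent $G\sim N(0,1)$, define the p-value and the test statistic
$$P_n=\inf\{\alpha:F_N(\alpha)\ge\Phi(-G)\},\qquad T_n=\Phi^{-1}(1-P_n).$$
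The rejection probability is $\Omega(\alpha)=\mathrm{pr}(P_n\le\alpha)=E\{F_N(\alpha)\}$.

**Theorem 2.** *Suppose Assumption 3.1 and $H_0$ hold. There are $C$ and $n_0$, depending only on $(m,\kappa,\theta)$, such that for $n\ge n_0$ and $\log(e/\alpha)\le n^{1-2/m}$,*
$$\left|\frac{\mathrm{pr}(P_n\le\alpha)}{\alpha}-1\right|\le Cn\left\{\frac{\log(e/\alpha)}n\right\}^{m/2}.\tag{4.3}$$
*Moreover, $\sup_t|\mathrm{pr}(T_n\le t)-\Phi(t)|\le Cn^{1-m/2}$.*

The procedure does not use $m$ or $\kappa$. By (4.3), the Bonferroni rule asymptotically controls the family-wise error over $\exp\{o(n^{1-2/m})\}$ gene-sets, of any sizes and overlaps, that satisfy Assumption 3.1 with common constants.

We next consider the power. Let $f_\theta=(1-2\theta)/(1-\theta^2)^{1/2}$, which tends to $1$ as $\theta\to0$.

**Theorem 3.** *Suppose Assumption 3.1 holds, $\alpha=\alpha_n$ is bounded away from $1$, and $x^2=o(n^{1-2/m})$.*

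*(a) If $n\|\Delta\|^2/(x\sigma+x^2\|M\|)\to\infty$, then $\Omega(\alpha)\to1$.*

*(b) If $x\|M\|=o(\sigma)$, then, with no further restriction on $\Delta$,*
$$\Omega(\alpha)\ge\{1-o(1)\}\,\Phi\big[-z_\alpha+\{1-o(1)\}f_\theta\Lambda\big].\tag{4.4}$$

*(c) If $\|M\|=o(\sigma)$ and $\alpha$ is fixed, then $\Omega(\alpha)=\Phi(-z_\alpha+f_\theta\Lambda)+o(1)$.*

Part (a) holds for every covariance matrix, at the usual deviation scale of a Gaussian quadratic form. Part (b) carries Chen and Guo's power formula to vanishing levels, as a lower bound in relative terms. The next result relates $T_n$ to $U_n$ and to Theorem 1.

**Theorem 4.** *(a) Suppose Assumption 3.1 holds. Under $H_0$, and also when $\|M\|=o(\sigma)$ and $\Lambda=O(1)$,*
$$T_n=R_k^{-1/2}(L_n+R_N^{1/2}G)+o_p(1).\tag{4.5}$$
*In the second case, $T_n-f_\theta\Lambda\to N(0,1)$ in distribution, and for every $\delta>0$,*
$$\lim_{\theta\to0}\limsup_{n\to\infty}\mathrm{pr}\big\{|T_n-U_n/(\sqrt2\sigma)|>\delta\big\}=0.\tag{4.6}$$

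*(b) The proposed test satisfies (3.1) if $\alpha_n\to0$ and $x^2=o(n^{1-2/m})$ for some $m>2$.*

By (4.5), the external variable $G$ contributes a share of about $2\theta$ to the asymptotic variance. Theorems 1, 2 and 4(b) show that $1-2/m$ is the optimal exponent for data driven tests under Assumption 3.1. A diagonal argument over $\theta=1/3,1/4,\dots$ removes the factor $f_\theta$.

**Corollary 1.** *Consider a sequence of models satisfying (CG), and let $C_n\to\infty$ arbitrarily slowly. There is a choice $\theta_n\to0$ for which the power at each fixed level is $\Phi(-z_\alpha+\Lambda)+o(1)$, while under $H_0$ the bounds of Theorem 2 hold for large $n$ with $m=8$ and $C=C_n$.*

## 5. TEST WITH NUISANCE PARAMETER

Partition $X$ and $\beta$ into parts of dimensions $p_1$ and $p_2$, and consider $H_{01}:\beta^{(2)}=0$ with $\beta^{(1)}$ unknown. We remove the nuisance effect within small blocks, which preserves independence between blocks.

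Let $\mathcal V$ be a linear space of functions of $X^{(1)}$, of dimension at most $d$. Divide the sample into $n/b$ blocks of size $b\ge2d$, where $b$ divides $n$ for simplicity. In a block with response vector $\mathbb Y$ and covariate matrix $\mathbb X^{(2)}$, let $\mathbb H$ be the orthogonal projection onto the evaluations of $\mathcal V$. Put
$$\widetilde W=\mathbb X^{(2)T}(\mathbb I_b-\mathbb H)\mathbb Y,$$
and let $\widetilde P_n$ be the p-value of Section 4 computed from these $n/b$ vectors.

**Assumption 5.1.** There are $s\ge m>2$ and $K$ such that, almost surely, $\mathrm{var}(Y|X)\ge1/K$, $E\{|Y-E(Y|X)|^m\mid X\}\le K$, and $\|u^TX^{(2)}\|_s^2\le K\,\mathrm{var}(u^TX^{(2)}|X^{(1)})$ for all $u$.

Define $s'\in(m,\infty]$ by $1/s+1/s'=1/m$, and let $\rho=\inf_{g_0\in\mathcal V}\|g(X^{(1)T}\beta^{(1)})-g_0(X^{(1)})\|_{s'}$.

**Theorem 5.** *Under Assumption 5.1 and $H_{01}$, there are $C$ and $n_0$, depending only on $(m,K,\theta)$, such that*
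$$\left|\frac{\mathrm{pr}(\widetilde P_n\le\alpha)}\alpha-1\right|\le C\big\{x^m(n/b)^{1-m/2}+x\sqrt n\,\rho\big\}$$
*whenever $n/b\ge n_0$ and the expression in braces is at most $1$.*

Suppose first that $p_1$ is fixed, $X^{(1)T}\beta^{(1)}$ is bounded, and $g$ is real analytic, as for the logit, probit and log links. Let $\mathcal V$ consist of the polynomials of degree at most $\log^2n$. Polynomial approximation of an analytic function on a compact interval converges geometrically, so $\rho\le C\exp(-c\log^2n)$. The block size can be a power of $\log n$. The rate and range of Theorem 2 then hold up to logarithmic factors, without estimating $\beta^{(1)}$.

For growing $p_1$, take an estimate $\tilde\beta$ of $\beta^{(1)}$ from an independent subsample. Let $\mathcal V$ be spanned by $g(X^{(1)T}\tilde\beta)$ and the coordinates of $g'(X^{(1)T}\tilde\beta)X^{(1)}$. If $g''$ is bounded and $\|u^TX^{(1)}\|_{2s'}\le C\|u\|$, then $\rho\le C\|\tilde\beta-\beta^{(1)}\|^2$. An estimator with the usual rate $(p_1/n)^{1/2}$ thus gives the correct limiting size for $p_1=o(n^{1/2})$, with no eigenvalue condition. Chen and Guo's Theorem 5 requires $p_1=o(n^{1/4})$ and an eigenvalue condition, although it does not need our lower bound on $\mathrm{var}(u^TX^{(2)}|X^{(1)})$.

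Under alternatives for which $\widetilde W$ satisfies Assumption 3.1, Theorem 3 gives the power in terms of the first two moments of $\widetilde W$.

## 6. DISCUSSION

The barrier $\log(1/\alpha)=o(n^{1/3})$ belongs to the normal approximation of the usual statistics. The testing problem itself allows the larger range $o(n^{1-2/m})$, and high dimensionality does not reduce it.

The gain has costs. The p-value depends on the order of the observations and on one external random variable. The speed at which $\theta_n$ may decrease in Corollary 1 depends on the model. When a few eigenvalues dominate $M$, we prove only the separation rate in Theorem 3(a), and not the oracle power obtained by Wang and Xu (2022). Theorem 1 shows that the range of levels is optimal, but it does not show that the error bound within that range is optimal. We have not optimized constants or studied finite sample performance numerically.

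## APPENDIX

Constants $C,c>0$ depend only on $(m,\kappa,\theta)$ unless stated otherwise, and $n$ is large. Unmarked sums and maxima run over $k<i\le N$. On this range $a_i\asymp w_i\asymp n^{-1/2}$, and, uniformly in $j$,
$$\sum_{k<i\le j}a_i^2=\log\frac{R_k}{R_j}+o(1),\qquad R_k^{-1/2}\sum w_i^2\to f_\theta,\qquad R_k^{-1/2}\sum w_i\le\sqrt n.\tag{A.1}$$
By Assumption 3.1 and Minkowski's inequality in $L^{m/2}$, any matrix $A$ satisfies
$$\big\|\,\|AW\|\,\big\|_m\le\kappa\{\mathrm{tr}(AMA^T)\}^{1/2}.\tag{A.2}$$
We also use the inequality of von Bahr and Esseen (1965): $E|\sum d_i|^q\le2\sum E|d_i|^q$ for martingale differences $d_i$ and $1\le q\le2$. We take $q=\min(m/2,2)$.

Let $\mathscr F_i$ be generated by the held-out observations, $W_1,\dots,W_i$, and independent auxiliary signs with indices up to $i$.

**Lemma A.1.** *There is $\delta_n\to0$, depending only on $m$ and $\kappa$, such that the events*
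$$\mathcal G_i=\big\{|\hat v^2(S_{i-1})-S_{i-1}^TMS_{i-1}|\le\delta_nS_{i-1}^TMS_{i-1}\big\}\in\mathscr F_{i-1}$$
*satisfy $\mathrm{pr}(\bigcup\mathcal G_i^c)\le\exp(-cn/\log n)$.*

*Proof.* Condition on $u=S_{i-1}$, which is independent of the held-out data. Take $\delta_n=Cl^{1/q-1}$. By the von Bahr–Esseen and Markov inequalities, each group average lies within $\delta_nu^TMu$ of $u^TMu$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to do so with probability at most $\exp(-\lfloor k/l\rfloor/8)$. Sum over $i$. $\square$

From now on we replace $\xi_i$ by the auxiliary sign when $\mathcal G_i$ fails. This changes probabilities by at most $\exp(-cn/\log n)$, which is below $\alpha n^{1-m/2}$ when $x^2\le n^{1-2/m}$. After the replacement,
$$E(|\xi_i|^m|\mathscr F_{i-1})\le C,\qquad E(\xi_i^2|\mathscr F_{i-1})=1+O(\delta_n).\tag{A.3}$$
The drift $\mu_i=E(\xi_i|\mathscr F_{i-1})$ equals $\Delta^TS_{i-1}/\hat v(S_{i-1})$, or $0$ when a sign is used.

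**Lemma A.2.** *Suppose $|u^T\Delta|\le\eta(u^TMu)^{1/2}$ for all $u$, and $x^2\le n^{1-2/m}$. With $D=x^mn^{1-m/2}+x\sqrt n\,\eta$,*
$$|E(F_N)-\alpha|\le2\alpha(e^{CD}-1).$$

*Proof.* Write $F=F_{i-1}$ and $F'=\min(F,1-F)$. The states $0$ and $1$ are absorbing, so suppose $F'>0$. The inequality $\phi(z)\le(1+|z|)\Phi(-|z|)$ gives $I(F)\le CF'\log^{1/2}(e/F')$.

The projection in (4.2) acts only if $|a_i\xi_i|I(F)>F'$, and it then moves the value by at most $|a_i\xi_i|I(F)$. Its effect is therefore at most $|a_i\xi_iI(F)|^m/F'^{\,m-1}$. Using (A.3) and $|\mu_i|\le2\eta$,
$$|E(F_i|\mathscr F_{i-1})-F|\le Cn^{-m/2}F'\log^{m/2}(e/F')+Cn^{-1/2}\eta F'\log^{1/2}(e/F').$$

For fixed $r>0$ we have $F'\log^{r}(e/F')\le Cx^{2r}(F+\alpha)$. This is clear if $F'\ge\alpha$. If $F'=t\alpha$ with $t<1$, the left side is at most $\alpha x^{2r}t\log^r(e/t)\le C\alpha x^{2r}$.

Hence $u_i=E(F_i)+\alpha$ satisfies $|u_i-u_{i-1}|\le CDu_{i-1}/n$. Iterating from $u_k=2\alpha$ proves the lemma. $\square$

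On the normal scale, one step of (4.2) is the map $\Psi(z,h)=\Phi^{-1}\{\Phi(z)+h\phi(z)\}$.

**Lemma A.3.** *If $(1+|z|)|h|\le\gamma\le1/4$, then $\Psi(z,h)$ is finite and, with absolute constants,*
$$\partial_h\Psi=1+O(\gamma),\qquad \partial_z\Psi=1+h^2\{1/2+O(\gamma)\},$$
$$\Psi=z\big[1+h^2\{1/2+O(\gamma)\}\big]+h+O(|h|^3).$$

*Proof.* Put $u=\Phi(z)$ and $u'=u+h\phi(z)$. Both $u'/u$ and $(1-u')/(1-u)$ lie in $[1-\gamma,1+\gamma]$. By concavity of $I$, the ratio $I(u')/I(u)$ lies between them. Since $\partial_h\Psi=I(u)/I(u')$, the first claim follows, and so $\Psi-z=h\{1+O(\gamma)\}$.

Next, $\partial_h\phi(\Psi)=-\Psi\phi(z)$. Hence $\phi(\Psi)/\phi(z)=1-hz-\int_0^h\{\Psi(z,t)-z\}\,dt$, and
$$\partial_z\Psi=\frac{(1-hz)\phi(z)}{\phi(\Psi)}=1+\partial_h\Psi\int_0^h\{\Psi(z,t)-z\}\,dt.$$
This gives the second claim. For the third, integrate in $z$ and use $\Psi(0,h)=h+O(|h|^3)$. $\square$

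The power analysis compares (4.2) with an exact martingale. Suppose $x^2=o(n^{1-2/m})$. Choose $\omega\to\infty$ so slowly that $\gamma=\omega^2xn^{1/m-1/2}\to0$, and put $\tau=\omega n^{1/m}$. Define
$$\bar\mu_i=E(\xi_i1\{|\xi_i|\le\tau\}|\mathscr F_{i-1}),\qquad \zeta_i=\xi_i1\{|\xi_i|\le\tau\}-\bar\mu_i,\qquad h_i=a_i\zeta_i.$$
By (A.3), with nonrandom uniform bounds on the remainders,
$$\bar\mu_i=\mu_i+O(\tau^{1-m})=\mu_i+o\{1/(x\sqrt n)\},\qquad E(\zeta_i^2|\mathscr F_{i-1})=1-\mu_i^2+o(1).\tag{A.4}$$

Given a nonrandom $z=O(x)$, set $Z_k=z$. Let $Z_i=\Psi(Z_{i-1},h_i)$ if $|Z_{i-1}|\le\omega x$, and stop the process otherwise. Before stopping, $(1+|Z_{i-1}|)|h_i|=O(\gamma)$, so Lemma A.3 applies.

The process $\Phi(Z_i)$ is a positive martingale. Let $Q$ be the probability measure with density $\Phi(Z_N)/\Phi(z)$. Under $Q$, the conditional law of step $i$ has density
$$1+\ell_ih_i=1+O(\gamma),\qquad \ell_i=\phi(Z_{i-1})/\Phi(Z_{i-1})\le1+|Z_{i-1}|,$$
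with respect to its original law. We set $\ell_i=0$ after stopping, and steps $i\le k$ are unchanged. The next two lemmas hold under both $Q$ and the original measure. For the latter, set $\ell_i=0$ in the proofs.

**Lemma A.4.** *(a) $E(Z_i^2)\le Cx^2$. With probability tending to one, all $\mathcal G_i$ hold, $\max|\xi_i|\le\tau$ and $\max|Z_i|\le\omega x$.*

*(b) Let $z'=O(x)$ and $\max|\nu_i|=O_p(x/\sqrt n)$. Let $\Phi(Z_i')$ follow (4.2) from the value $\Phi(z')$, with $\zeta_i+\nu_i$ in place of $\xi_i$. With probability tending to one, there are $\pi_i\in[c,1]$ such that*
$$\pi_N(Z_N'-Z_N)=z'-z+\sum\pi_ia_i\nu_i\{1+O(\gamma)\}.\tag{A.5}$$

*(c) If also $\max|\mu_i|=o_p(1)$, then $\pi_i=(R_i/R_k)^{1/2}+o_p(1)$ uniformly in $i$, and*
$$R_N^{1/2}Z_N=R_k^{1/2}z+\sum w_i\zeta_i+o_p(x).\tag{A.6}$$

*Proof.* (a) Before stopping, Lemma A.3 gives $Z_i^2\le Z_{i-1}^2+2Z_{i-1}h_i+C(1+Z_{i-1}^2)h_i^2$. The conditional mean of $h_i$ lies in $[0,C\ell_i/n]$, and $Z_{i-1}\ell_i\le1$. Thus $E(1+Z_i^2)\le(1+C/n)E(1+Z_{i-1}^2)$, which proves the moment bound.

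If $\max|Z_i|>\omega x$, then $|Z_N|>\omega x$, which has probability $O(\omega^{-2})$. By (A.3), the event $\max|\xi_i|>\tau$ has probability $O(\omega^{-m})$. Finally, $Q(\bigcup\mathcal G_i^c)\le\exp(-cn/\log n)/\Phi(z)\to0$.

(b) Since $\sum E(h_i^4)\le C\tau^2/n\to0$, Doob's inequality and (A.4) give, uniformly in $j$,
$$\sum_{k<i\le j}h_i^2=\sum_{k<i\le j}a_i^2(1-\mu_i^2)+o_p(1).\tag{A.7}$$
Let $D_i=Z_i'-Z_i$. On the event in (a), and as long as $|D_{i-1}|\le\omega x$, the derivative bounds in Lemma A.3 give
$$D_i=\lambda_iD_{i-1}+a_i\nu_i\{1+O(\gamma)\},\qquad \lambda_i=1+h_i^2\{1/2+O(\gamma)\}.$$
Put $\pi_j=\prod_{k<i\le j}\lambda_i^{-1}$. By (A.7), $\pi_j\in[c,1]$ with probability tending to one. It follows that $|D_i|\le C(|z'-z|+\sqrt n\max|\nu_i|)=O_p(x)$. By induction, $|D_i|\le\omega x$ for all $i$ with probability tending to one. Solving the recursion gives (A.5).

(c) The claim about $\pi_i$ follows from (A.1) and (A.7). The last formula of Lemma A.3 gives, in the same way, adapted weights $\pi_i^\circ\le1$ with the same approximation, such that
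$$\pi_N^\circ Z_N=z+\sum\pi_{i-1}^\circ h_i+O\Big(\sum|h_i|^3\Big).$$
The last term is $o_p(1)$. The coefficients $\pi_{i-1}^\circ-(R_i/R_k)^{1/2}$ are predictable, bounded and uniformly $o_p(1)$. Their sum against $h_i$ has martingale part $o_p(1)$ and compensator $o_p(\sum\ell_i/n)=o_p(x)$. Since $Z_N=O_p(x)$, (A.6) follows. $\square$

**Lemma A.5.** *If $x\|M\|=o(\sigma)$ and $\Lambda=O(x)$, then, uniformly in $i$,*
$$\hat v^2(S_{i-1})=i\sigma^2\{1+o_p(1)\},\qquad \mu_i=w_i\Lambda+o_p\{(\Lambda+1/x)/\sqrt n\}.$$
*In particular, $\max|\mu_i|=o_p(1)$.*

*Proof.* Put $\chi^2=n\Delta^TM\Delta\le\sqrt2\Lambda\sigma\|M\|$. The hypotheses give
$$\chi=o(\sigma),\qquad \chi=o(n\|\Delta\|^2+\sigma/x).\tag{A.8}$$
The conditional mean of $W_i$ is $\Delta+r_i$. Here $r_i=0$ for $i\le k$, and otherwise $r_i=\ell_ia_iE_0(\zeta_iW_i)$, where $E_0$ denotes expectation given $\mathscr F_{i-1}$ under the original measure. Write $d_i=W_i-\Delta-r_i$ and $B_j=\sum_{1\le i\le j}d_i$. Lemma A.4(a) gives $\sum\ell_i^2=O_p(nx^2)$, and hence $\sum\ell_ia_i=O_p(x\sqrt n)$.

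*The denominator.* By the Cauchy–Schwarz inequality, $\|M^{1/2}r_i\|\le C\ell_ia_i\|M\|$. Therefore
$$\sum_{1\le i\le N}\|M^{1/2}(\Delta+r_i)\|\le\sqrt n\chi+O_p(x\sqrt n\|M\|)=o_p(\sqrt n\sigma).\tag{A.9}$$
Expand
$$B_j^TMB_j=\sum_{1\le i\le j}d_i^TMd_i+2\sum_{1\le i\le j}d_i^TMB_{i-1}.$$
The second sum is a martingale with variance at most $Cn^2\mathrm{tr}(M^4)\le Cn^2\|M\|^2\sigma^2=o(n^2\sigma^4)$.

For the first sum, $W_i^TMW_i$ has conditional mean $\{1+O(\gamma)\}\sigma^2$, and its $L^{m/2}$ norm is at most $C\sigma^2$ by (A.2). The von Bahr–Esseen and Doob inequalities give $\sum_{1\le i\le j}W_i^TMW_i=j\sigma^2+o_p(n\sigma^2)$ uniformly in $j$. By (A.9), we may replace $W_i$ by $d_i$, and then $B_j$ by $S_j$. Thus $S_j^TMS_j=j\sigma^2+o_p(n\sigma^2)$ uniformly. On $\bigcap\mathcal G_i$ this proves the first claim.

*The numerator.* Define the Hilbertian seminorm
$$|u|_*^2=\sum_{t=0}^\infty2^{-t}\big\{\Delta^T(M/\|M\|)^tu\big\}^2 .$$
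It satisfies $|\Delta^Tu|\le|u|_*$, $|Mu|_*\le\sqrt2\|M\|\,|u|_*$ and $|\Delta|_*\le\sqrt2\|\Delta\|^2$. By (A.2), the $L^m$ norm of $|W|_*$ is at most $C\chi/\sqrt n$. Doob's inequality then gives $\max_j|B_j|_*=O_p(\chi)$.

With probability tending to one, no auxiliary sign is used, and then
$$E_0(\zeta_iW_i)=\frac{MS_{i-1}}{\hat v(S_{i-1})}-\bar\mu_i\Delta-E_0(\xi_i1\{|\xi_i|>\tau\}W_i).$$
By Hölder's inequality, the last term has seminorm at most $C\tau^{2-m}\chi/\sqrt n$. Using the first claim,
$$\sum|r_i|_*=O_p\Big(\frac{x\|M\|}\sigma\max_{j\le N}|S_j|_*+x\sqrt n\|\Delta\|^2+x\tau^{2-m}\chi\Big)=o_p\Big(\max_{j\le N}|S_j|_*+n\|\Delta\|^2+\chi\Big).$$
Insert this in $S_j-j\Delta=B_j+\sum_{i\le j}r_i$ and absorb the maximum on the left. We obtain $\max_{j\le N}|S_j-j\Delta|_*=O_p(\chi)+o_p(n\|\Delta\|^2)$. By (A.8), $\Delta^TS_j=j\|\Delta\|^2+o_p(n\|\Delta\|^2+\sigma/x)$ uniformly. Division by $\hat v$ proves the second claim. $\square$

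**Proof of Theorem 2**

Lemma A.2 with $\eta=0$, together with the remark after Lemma A.1, gives (4.3). Since $\alpha x^m$ is bounded, the absolute error is at most $Cn^{1-m/2}$ throughout the stated range. For smaller $\alpha$, monotonicity shows that both $\alpha$ and $\mathrm{pr}(P_n\le\alpha)$ are at most $C\exp(-n^{1-2/m})$. $\square$

**Proof of Theorem 3**

On the event in Lemma A.4(a), $\xi_i=\zeta_i+\bar\mu_i$. We always take $z'=-z_\alpha$. By monotonicity of (4.2), $F_N\ge\Phi(Z_N')$ on that event whenever $\bar\mu_i\ge\nu_i$ for all $i$.

(a) Work under the original measure, with $\chi^2=n\Delta^TM\Delta$. The hypothesis gives $\sigma+\chi=o(n\|\Delta\|^2/x)$. By Doob's inequality, uniformly in $j$,
$$\Delta^TS_j=j\|\Delta\|^2+O_p(\chi),\qquad \|M^{1/2}S_j\|=O_p\{\sqrt n(\sigma+\chi)\}.$$
Hence $\sqrt n\min\bar\mu_i/x\to\infty$ in probability. Take $z=z'$ and $\nu_i=Ax/\sqrt n$ for a constant $A$. Then (A.5) gives $Z_N'\ge Z_N+cAx$. Since $E(Z_N^2)\le Cx^2$, letting $A\to\infty$ proves the claim.

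(b) By part (a) and a subsequence argument, we may assume $\Lambda=O(x)$. Fix a small $\delta>0$, and set
$$\nu_i=(1-\delta)w_i\Lambda-\frac\delta{x\sqrt n},\qquad z=-z_\alpha+(1-2\delta)f_\theta\Lambda-\frac{2\delta}x .$$
Work under the corresponding $Q$. By Lemma A.5 and (A.4), $\bar\mu_i\ge\nu_i$ for all $i$ with probability tending to one. By (A.1), (A.5) and Lemma A.4(c),
$$\pi_N(Z_N'-Z_N)\ge\delta f_\theta\Lambda+\delta/x-o_p(\Lambda+1/x).$$
Thus the event $\mathcal A=\{F_N\ge\Phi(Z_N)\}$ has $Q(\mathcal A)\to1$. Under the original measure,
$$E(F_N)\ge E\{\Phi(Z_N)1_{\mathcal A}\}=\Phi(z)Q(\mathcal A).$$
The derivative of $\log\Phi$ is at most $Cx$ on $[z,\infty)$. Therefore $\Phi(z)\ge(1-C\delta)\Phi\{-z_\alpha+(1-2\delta)f_\theta\Lambda\}$. As $\delta$ is arbitrary, (4.4) follows.

(c) By (a) and (b), only the upper bound for bounded $\Lambda$ remains. Under the original measure, take $\nu_i=\bar\mu_i$ and $z=-z_\alpha+f_\theta\Lambda+\delta$. Lemmas A.4 and A.5 give $F_N=\Phi(Z_N')\le\Phi(Z_N)$ with probability tending to one. Hence $E(F_N)\le\Phi(z)+o(1)$. Let $\delta\to0$. $\square$

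**Proof of Theorem 4**

(a) Fix $\alpha$. In both cases $\max|\bar\mu_i|=O_p(n^{-1/2})$ and $\max|\mu_i|=o_p(1)$. Take $z=z'=-z_\alpha$ and $\nu_i=\bar\mu_i$. Combining (A.5) and (A.6),
$$R_N^{1/2}\Phi^{-1}\{F_N(\alpha)\}=-R_k^{1/2}z_\alpha+L_n+o_p(1).$$
Now $T_n\ge z_\alpha$ exactly when $\Phi^{-1}\{F_N(\alpha)\}\ge-G$. Since $L_n$ is tight, applying this on finite grids of levels gives (4.5). The normal limit is Theorem 3(c).

For (4.6), with probability tending to one,
$$L_n-\frac{\sqrt2}{n\sigma}\sum W_i^TS_{i-1}=\sum w_i\xi_i\Big\{1-\frac{\hat v(S_{i-1})}{\sqrt i\,\sigma}\Big\}.$$
The factors in braces are predictable and uniformly $o_p(1)$ by Lemma A.5. The compensator and the predictable variation of the right side are then $o_p(1)$, and so is the right side itself.

It remains to bound the at most $2k$ terms of (2.1) with $i\le k$ or $i>N$. Split each as $(W_i-\Delta)^TS_{i-1}+\Delta^TS_{i-1}$. The first parts are orthogonal, with second moments at most $n(\sigma^2+\chi^2)$. The second parts have $L^1$ norms at most $n\|\Delta\|^2+\chi$. By (A.8), these terms contribute at most $2\sqrt\theta+4\theta\Lambda+o(1)$ in $L^1$ to $U_n/(\sqrt2\sigma)$. As $\theta\to0$, the limits of $R_k$ and $R_N$ tend to $1$ and $0$. This proves (4.6).

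(b) For standard normal $W$, symmetry gives $\mu_i=\bar\mu_i=0$. Take $z=-z_\alpha$ and work under $Q$. With probability tending to one, $\xi_i=\zeta_i$ for all $i$ and $F_N=\Phi(Z_N)$. Also, $Q(Z_N<z-1)\le\Phi(z-1)/\Phi(z)\to0$. Hence (A.6) gives
$$L_n\ge(R_k^{1/2}-R_N^{1/2})z_\alpha-o_p(x).$$

In dimension one, $\hat v(1)\xi_i=\mathrm{sign}(S_{i-1})W_i\le|S_i|-|S_{i-1}|$. Since $w_i$ increases, summation by parts yields $\hat v(1)L_n\le w_N|S_N|$. So $|S_N|\ge cx\sqrt n$ with $Q$-probability tending to one. Consequently,
$$E\big[F_N1\{|S_N|\ge cx\sqrt n\}\big]\ge\{1-o(1)\}\alpha.$$
Reversing the signs of all held-out scores preserves their law, $F_N$ and $S_N$. For at least one of the two choices, $|S_n|\ge|S_N|$. This gives (3.1). $\square$

**Proof of Proposition 1**

Take logistic regression with $\beta=\beta_0=0$ and $X\sim N(0,\mathbb I_p)$, so that $2W\sim N(0,\mathbb I_p)$. For fixed $p$ and $\alpha$, the size tends to $\mathrm{pr}(\chi^2_p>p+z_\alpha\sqrt{2p})$. This tail is exponential in $z_\alpha$, so its ratio to $\alpha$ exceeds $p$ at some level $\alpha^{(p)}$. Let $p_n\to\infty$ sufficiently slowly, and put $\alpha_n=\alpha^{(p_n)}$. $\square$

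**Proof of Theorem 1**

We use a contamination in the manner of Bahadur and Savage (1956). At least half of the expectation in (3.1) comes from one sign of $S_n$. Let $\mu=\pm n^{1/m-1}$ have that sign. Let $W$ be $N(\mu,1)$ with probability $1-1/n$, and equal to $-(n-1)\mu$ otherwise. Then $E(W)=0$, $E(W^2)\ge1/2$, and $E|W|^m$ is bounded in terms of $m$.

Keep only the samples with no contaminated observation. With $E_{\mathcal N}$ denoting expectation for standard normal $W$,
$$E(\varphi_n)\ge(1-1/n)^nE_{\mathcal N}\big(\varphi_ne^{\mu S_n-n\mu^2/2}\big)\ge\frac{c\,\alpha_n}{8\sqrt e}\exp\big(cxn^{1/m-1/2}\big).$$
The exponent diverges. $\square$

**Proof of Theorem 5**

Fix $u$. Put $y=(\mathbb I_b-\mathbb H)\mathbb X^{(2)}u$ and $A=\sqrt b\,\|u^TX^{(2)}\|_s$. By Minkowski's inequality, $\|y\|$ has $L^s$ norm at most $A$. Given the nuisance covariates, the entries of $\mathbb X^{(2)}u$ are independent and $\mathbb H$ is fixed. Hence
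$$E\|y\|^2\ge(b-d)\|u^TX^{(2)}\|_s^2/K\ge A^2/(2K).$$

Let $\epsilon$ be the vector of regression errors in the block. Let $r$ be the vector of approximation errors for a minimizing $g_0\in\mathcal V$. Under $H_{01}$, $u^T\widetilde W=y^T\epsilon+y^Tr$.

Given the covariates, $y^T\epsilon$ has mean zero and variance at least $\|y\|^2/K$. By the Marcinkiewicz–Zygmund inequality, its conditional $L^m$ norm is at most $C\|y\|$. Hölder's inequality gives $\|y^Tr\|_m\le A\sqrt b\,\rho$, and $\sqrt b\,\rho\le1$ by hypothesis. Therefore
$$E(u^T\widetilde W)^2\ge\frac{A^2}{2K^2},\qquad \|u^T\widetilde W\|_m\le CA,\qquad |E(u^T\widetilde W)|\le A\sqrt b\,\rho .$$
The block vectors thus satisfy Assumption 3.1, and the condition of Lemma A.2 with $\eta=C\sqrt b\,\rho$. Apply Lemmas A.1 and A.2 with sample size $n/b$. $\square$

## REFERENCES

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, **27**, 1115–1122.

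Chakraborty, N. and Das, S. (2026). Berry–Esseen bounds and bootstrap approximations for the Hilbert-space norm of $U$-statistics. arXiv:2608.25463.

Chatterjee, A. and Ramdas, A. (2025). A martingale kernel two-sample test. Preprint.

Chen, J., Li, Q. and Chen, H. Y. (2023). Testing generalized linear models with high-dimensional nuisance parameters. *Biometrika*, **110**, 83–99.

Chen, S. X. and Guo, B. (2014). Tests for high dimensional generalized linear models. arXiv:1402.4882.

Fang, X. and Koike, Y. (2023). From $p$-Wasserstein bounds to moderate deviations. *Electron. J. Probab.*, **28**.

Goeman, J. J., van Houwelingen, H. C. and Finos, L. (2011). Testing against a high-dimensional alternative in the generalized linear model: asymptotic type I error control. *Biometrika*, **98**, 381–390.

Guo, B. and Chen, S. X. (2016). Tests for high dimensional generalized linear models. *J. R. Statist. Soc. B*, **78**, 1079–1102.

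Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026). A geometric proof of multivariate self-normalized moderate deviations via ridge regularization. arXiv:2611.05822.

Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.*, **31**, 2167–2215.

Liu, W. and Shao, Q.-M. (2013). A Cramér moderate deviation theorem for Hotelling's $T^2$-statistic with applications to global tests. *Ann. Statist.*, **41**, 296–322.

Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. *Ann. Statist.*, **42**, 2003–2025.

Liu, W., Yu, X., Zhong, W. and Li, R. (2024). Projection test for mean vector in high dimensions. *J. Amer. Statist. Assoc.*, **119**, 744–756.

Luedtke, A. R. and van der Laan, M. J. (2018). Parametric-rate inference for one-sided differentiable parameters. *J. Amer. Statist. Assoc.*, **113**, 780–788.

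Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

Shafer, G. and Vovk, V. (2001). *Probability and Finance: It's Only a Game!* Wiley.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, **36**, 299–303.

Voráček, V. and Orabona, F. (2025). STaR-Bets: sequential target-recalculating bets for tighter confidence intervals. Preprint.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika*, **109**, 1117–1132.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Statist. Soc. B*, **86**, 1–27.

Yang, W., Guo, X. and Zhu, L. (2022). Score function-based tests for ultrahigh-dimensional linear models. arXiv:2212.08446.
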